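# A Dichotomy for the Facility Location Problem with Clients' Preferences under Restrictions on Triples of Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—The facility location problem with strict clients' preferences and nonnegative costs is considered. Its complexity is determined for every class of preferences defined by restricting the sets of orders that the clients may induce on three facilities. The answer depends on two patterns, each consisting of four orders. If both patterns are forbidden, the problem with $m$ facilities has an exact linear programming formulation with $O(m^3)$ inequalities and is polynomially solvable. If either pattern is allowed, the unrestricted problem reduces to the class with the optimal value preserved. In that case, the class also contains instances for which every exact linear formulation has size $2^{\Omega(m/\log m)}$, and instances for which the lower bound based on all clique inequalities is exponentially smaller than the optimum.

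**Keywords:** bilevel facility location, restricted preferences, dichotomy, extended formulations, clique inequalities, lower bounds.

## INTRODUCTION

In the location problem with clients' preferences, a planner opens some facilities, and each client then goes to the open facility that it likes best. The planner pays for both opening and service. The model goes back to [1, 2]. Its linear relaxations were strengthened in [3, 4], and in [5] this work was brought together in a chain of lower bounds $LB_1,\dots,LB_8$. The strongest of them uses the clique inequalities of a set packing relaxation. The goal of this line of research is a formulation with no integrality gap. Since the problem is NP-hard, it is natural to ask for which preferences such a formulation can be small.

Most known answers concern the classical problem, in which each client prefers cheaper service. It is polynomially solvable on trees [6] and for several special classes of matrices (see [7]). Special matrices for the bilevel problem were examined in [2]. In voting theory, the classical problem with a bounded number of facilities is known as the Chamberlin–Courant rule. It is tractable for single-peaked preferences [8], single-crossing preferences [9], and preferences that are single-crossing on a tree [10]. It is also tractable for preferences that are single-peaked on a circle [11] and for two-crossing preferences [12]. It is NP-hard for group-separable preferences [13]. A survey is given in [14].

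These results treat one class at a time. A standard way to define a class, which goes back to Sen [15], is to restrict the orders that may occur on three alternatives. For example, the peak-pit condition [16] requires every triple to contain an alternative that is never first or an alternative that is never last. Its algorithmic consequences have received little attention (see [17]).

In this paper, we classify all restrictions on triples. Hardness has exactly two sources. The first is the pattern in which one facility is never in the middle. It underlies group-separable preferences, so its hardness is to be expected from [13]. The second is a Condorcet cycle together with one more order. It occurs in the tractable classes of [11, 12], but we show that a class allowing only this pattern and its subsets already encodes the whole problem. If both patterns are excluded, there is a compact formulation without an integrality gap, for arbitrary nonnegative costs. If either is allowed, then small exact formulations are impossible, and all the bounds of [5] can be exponentially weak.

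In Section 1, the problem and the classification are stated. The exact formulation is constructed in Section 2. Section 3 contains the reductions for the two patterns. In Section 4, we prove the limitations of linear relaxations in the hard case.

## 1. STATEMENT OF THE P ROBLEM

Let $I$ be a set of $m$ facilities and $J=\{1,\dots,n\}$ a set of clients. Opening facility $i$ costs $f_i\ge 0$, and serving client $j$ from it costs $c_{ij}\ge 0$. Each client $j$ has a linear order $\succ_j$ on $I$, called its *ranking*. The collection of rankings is the *profile*. No relation between rankings and costs is assumed. Put
$$S_{ij}=\{k\in I \mid k\succ_j i\},\qquad N(u,v)=\{j\in J\mid u\succ_j v\}.$$

A *solution* is a nonempty set $Y\subseteq I$. It is represented by the 0–1 vector $(x,y)$ in which $y_i=1$ if and only if $i\in Y$, and $x_{ij}=1$ if and only if $i$ is the favorite of $j$ in $Y$. The problem, denoted by BLP as in [5], is to find
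$$\mathrm{Opt}=\min_Y\ \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i. \tag{1}$$

Let $P_c$ be the convex hull of the solutions, and let
$$P^+=\{(x,y+y')\mid (x,y)\in P_c,\ y'\ge 0\}.$$
Since $f\ge0$, the minimum of (1) over $P^+$ equals Opt. An *exact formulation* is a linear system, possibly with additional variables, whose projection onto $(x,y)$ is $P^+$. Its *size* is the number of inequalities. A description of $P_c$ gives an exact formulation with $m$ more inequalities, so our lower bound on the size applies to $P_c$ as well.

Call two of the quantities $x_{ij}$, $y_i$, $1-y_i$ *incompatible* if no solution makes both equal to one. A *clique inequality* states that a sum of pairwise incompatible quantities is at most one. Denote by $LB^*$ the minimum of (1) subject to all clique inequalities and
$$\sum_{i\in I}x_{ij}=1,\qquad 0\le x_{ij}\le y_i\le 1,\qquad x_{ij}\le x_{ik}\ \text{ whenever } S_{ik}\subseteq S_{ij}. \tag{2}$$
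The program defining $LB_8$ in [5] uses only constraints of these types. Hence, all the bounds of [5] are at most $LB^*$.

We say that the order $uvw$ *occurs* if $u\succ_j v\succ_j w$ for some client $j$. A *pattern* is a set of orders of three letters, considered up to renaming the letters. The orders occurring on a triple of facilities form its pattern.

**Definition 1.** A *restriction on triples* is a family $\mathcal A$ of patterns that is closed under taking subsets. Its class $\mathcal K(\mathcal A)$ consists of the profiles in which the pattern of every triple belongs to $\mathcal A$.

Two patterns play a special role:
$$\mathsf M=\{uvw,\ uwv,\ vwu,\ wvu\},\qquad \mathsf E=\{uvw,\ vwu,\ wuv,\ wvu\}.$$
The pattern $\mathsf M$ consists of all orders in which $u$ is not in the middle. The pattern $\mathsf E$ consists of the three cyclic shifts of an order and one further order. Up to renaming, it does not matter which further order is taken.

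**Definition 2.** A profile is *cross-free* if, for any distinct $u,v,w$, the sets $N(u,v)$ and $N(w,v)$ are nested, are disjoint, or have union $J$.

The term is the usual one for set families (see [18]). In terms of orders, the definition reads as follows:
$$\text{if } uvw \text{ and } wvu \text{ both occur, then } v \text{ is never first or never last in this triple.} \tag{3}$$

**Lemma 1.** *A profile is cross-free if and only if no triple has a pattern containing $\mathsf M$ or $\mathsf E$.*

**Proof.** A violation of (3) consists of $uvw$, $wvu$, one of $vuw,vwu$, and one of $uwv,wuv$. The choice $(vwu,uwv)$ gives $\mathsf M$, and the choice $(vwu,wuv)$ gives $\mathsf E$. The other two choices are obtained by exchanging $u$ and $w$. The lemma is proved.

In both patterns, every letter is first in some order and last in some order. Therefore, all peak-pit profiles are cross-free. So are the profiles that are single-crossing on a tree, the profiles made of cyclic shifts of one ranking, and all profiles with at most three clients.

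**Theorem 1.** *Let $\mathcal A$ be a restriction on triples.*

**(A)** *Suppose that $\mathcal A$ contains neither $\mathsf M$ nor $\mathsf E$. Then every profile in $\mathcal K(\mathcal A)$ has an exact formulation of size $O(m^3)$, and the BLP is solvable in $O(m^3n)$ operations. It remains polynomially solvable under the additional constraint $\sum_i y_i\le p$.*

**(B)** *Suppose that $\mathcal A$ contains $\mathsf M$ or $\mathsf E$. Then the following assertions hold.*

1. *The unrestricted BLP reduces in polynomial time to the BLP on $\mathcal K(\mathcal A)$. The reduction preserves the optimal value, and every solution can be mapped back without increasing its cost.*
2. *For every $\varepsilon>0$, the BLP on $\mathcal K(\mathcal A)$ is NP-hard to approximate within the factor $2^{(\log m)^{1-\varepsilon}}$. Finding an optimal solution is NP-hard even if the costs $c_{ij}$ are nondecreasing along each ranking.*
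3. *For infinitely many $m$, the class contains a profile all of whose exact formulations have size $2^{\Omega(m/\log m)}$.*
4. *For infinitely many $m$, there is an instance with a profile in the class and costs in $\{0,1,3\}$ for which $\mathrm{Opt}=1$ and $LB^*=O(1.12^{-m})$.*

Thus, if $\mathrm P\ne\mathrm{NP}$, the cross-free profiles form the unique maximal tractable class defined on triples. By assertion 2, the same is true for the classical simple plant location problem.

## 2. AN EXACT FORMULATION FOR CROSS-FREE PROFILES

Throughout this section, the profile is cross-free. We build a dynamic program and convert it into a linear program by the method of [19]. As in the algorithm for trees in [10], one client serves as a root. However, no common tree on the clients is available here, and each facility supplies its own hierarchy of client sets.

### 2.1. Decomposition of Solutions

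For a facility $v$, let $\mathcal L_v$ be the family of nonempty sets $N(d,v)$ that do not contain client 1. No two of these sets have union $J$. Hence, any two are nested or disjoint.

There are three kinds of *nodes*. The initial node $s$ has client set $J$. Each of the others has a client set, a *server*, and an *anchor*:

- the node $[v,Q]$, where $Q\in\mathcal L_v$, has client set $Q$, server $v$, and anchor $v$;
- the node $(v,a)$, where $N(v,a)\in\mathcal L_a$, has client set $N(v,a)$, server $v$, and anchor $a$.

A *move* at a node produces child nodes. It may also open a facility and assign some clients. The moves are as follows.

1. At $s$, open any facility $v$. The children are the nodes $[v,Q']$ for the maximal members $Q'$ of $\mathcal L_v$.
2. At $[v,Q]$, open nothing. The children are the nodes $[v,Q']$, where $Q'$ is maximal among the members of $\mathcal L_v$ properly contained in $Q$.
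3. At $[v,Q]$, open a facility $d$ with $N(d,v)=Q$. The only child is $(d,v)$.
4. At $(v,a)$, open nothing. The children are the nodes $[v,Q']$, where $Q'$ is maximal among the members of $\mathcal L_v$ contained in $N(v,a)$.
5. At $(v,a)$, open a facility $d$ such that $N(d,a)$ and $N(v,d)$ are nonempty and partition $N(v,a)$. The children are $(d,a)$ and $(v,d)$.

The client sets of the children of a move are disjoint. In moves 1, 2, and 4, the clients of the node that belong to no child are assigned to $v$.

The parent–child relation is acyclic. Indeed, the client set never grows, and it can stay the same only in moves 3 and 4. A cycle would therefore alternate between these two moves. But move 4 keeps the server, while move 3 replaces it by one that client 1 likes less.

A *derivation* from a node consists of a move at this node and a derivation from each of its children.

**Lemma 2.** *A derivation from $s$ assigns every client to its favorite among the opened facilities.*

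**Proof.** Consider a derivation from a node with client set $Q$, server $v$, and anchor $a$. Let $Z$ be the set of facilities it opens. We prove by induction that

(i) each client in $Q$ is assigned to its favorite in $Z\cup\{v\}$;

(ii) each client outside $Q$ weakly prefers $a$ to every member of $Z\cup\{v\}$.

In moves 2 and 4, every child has server and anchor $v$. By (ii) for the children, a client can prefer an opened facility to $v$ only if that facility was opened below the child containing the client. This gives (i). It also gives (ii), since clients outside $Q$ weakly prefer $a$ to $v$.

In move 3, all clients in $Q$ prefer $d$ to $v$, and both assertions follow from those for $(d,v)$.

In move 5, let $Z_1$ and $Z_2$ be the sets opened below $(d,a)$ and $(v,d)$. A client in $N(d,a)$ receives its favorite in $Z_1\cup\{d\}$ and weakly prefers $d$ to all of $Z_2\cup\{v\}$. A client in $N(v,d)$ receives its favorite in $Z_2\cup\{v\}$, prefers $v$ to $a$, and weakly prefers $a$ to all of $Z_1\cup\{d\}$. This gives (i). A client outside $Q$ weakly prefers $a$ to $Z_1\cup\{d\}$ and $d$ to $Z_2\cup\{v\}$, which gives (ii).

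Finally, the argument used for move 2 applies to move 1. The lemma is proved.

Call a nonempty set $U\subseteq I$ *irredundant* if each of its members is the favorite in $U$ of some client. In particular, each member of a triple in $U$ is first in that triple for some client. Closing the facilities that serve nobody makes any solution irredundant without changing $x$.

**Lemma 3.** *For every irredundant set $U$, some derivation from $s$ opens each member of $U$ once and opens nothing else.*

**Proof.** Say that a set $Z$ is *derivable* from a node if some derivation from it opens exactly $Z$, each member once. We prove two claims by induction on the acyclic order of the nodes.

(a) Let $[v,Q]$ be a node with $v\in U$, and let $Z\subseteq U\setminus\{v\}$. If $N(e,v)\subseteq Q$ for all $e\in Z$, then $Z$ is derivable from $[v,Q]$.

(b) Let $(v,a)$ be a node with $v,a\in U$, and let $Z\subseteq U\setminus\{v,a\}$. Suppose that every $e\in Z$ satisfies $N(e,a)\subseteq N(v,a)$ and is last in $\{a,v,e\}$ for some client. Then $Z$ is derivable from $(v,a)$.

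*Claim (a).* The sets $N(e,v)$, $e\in Z$, are nonempty by irredundancy, so they belong to $\mathcal L_v$. If none of them equals $Q$, use move 2. Pass each $e$ to the child whose client set contains $N(e,v)$, and apply (a).

Otherwise, let $d$ be the favorite of client 1 among the members of $Z$ with $N(d,v)=Q$, and use move 3. Let $e\in Z\setminus\{d\}$. If $N(e,v)\ne Q$, then $dve$ occurs. If $N(e,v)=Q$, then client 1 has the order $vde$. Thus, (b) applies to $(d,v)$ and $Z\setminus\{d\}$.

*Claim (b).* Put
$$R=N(v,a),\qquad O=J\setminus R,\qquad D=\{d\in Z\mid N(d,v)\not\subseteq R\}.$$
Client 1 belongs to $O$. If $D$ is empty, use move 4 and apply (a) to the children as above.

Suppose that $D$ is nonempty. We first determine the pattern of $\{a,v,d\}$ for any $d\in D$. The order $dav$ does not occur, since $N(d,a)\subseteq R$. Therefore, a client in $O\cap N(d,v)$ has the order $adv$. The facility $d$ is first for some client and last for some client, so $vda$ does not occur by (3). Since each of $d$ and $v$ is first for some client, $dva$ and $vad$ must occur. Now $v$ is first in $vad$ and last in $adv$, so (3) excludes $avd$. Thus, exactly three orders occur:
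$$adv \text{ on } O,\qquad dva \text{ on } N(d,a),\qquad vad \text{ on } N(v,d). \tag{4}$$
In particular, move 5 is available for $d$, and $N(d,v)=O\cup N(d,a)$.

Choose $d\in D$ with the largest $|N(d,a)|$, breaking ties by the ranking of client 1. Use move 5 for this $d$. We show that each $e\in Z\setminus\{d\}$ satisfies the hypothesis of (b) at one of the two children. Some client prefers $v$ to both $d$ and $e$. Hence, $N(e,v)$ and $N(d,v)$ are nested or disjoint. Consider three cases.

(i) Let $e\in D$. Both sets contain $O$, so they are nested. By (4) and the choice of $d$, we have $N(e,a)\subseteq N(d,a)$. If this inclusion is proper, then $dae$ occurs. Otherwise, client 1 has the order $ade$. In both cases, $e$ can be passed to $(d,a)$.

(ii) Let $e\notin D$, and let the two sets be disjoint. Every client in $N(d,v)$, including client 1, has the order $dve$. Hence, $N(e,d)\subseteq N(v,d)$, and $e$ can be passed to $(v,d)$.

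(iii) Let $e\notin D$, and let the two sets be nested. Since $N(e,v)$ misses $O$, it is contained in $N(d,a)$. Thus, a client whose favorite in $U$ is $e$ has the order $eda$. Client 1 ranks the four facilities as $adve$, so $ade$ also occurs. Since $d$ is first in $\{a,d,e\}$ for some client, (3) excludes $ead$. This means that $N(e,a)\subseteq N(d,a)$. As $e$ is last for client 1, it can be passed to $(d,a)$.

This proves (b). To finish, use move 1 with the favorite $v$ of client 1 in $U$. For every other $e\in U$, the set $N(e,v)$ belongs to $\mathcal L_v$, so (a) applies to the children. The lemma is proved.

### 2.2. The Linear Program

Associate a variable $z_\mu$ with each move $\mu$. Let $\Gamma(\nu)$ be the set of moves at the node $\nu$, and let $\Gamma^-(\nu)$ be the set of moves having $\nu$ as a child. Let $\Gamma_i$ be the set of moves that open $i$, and let $\Gamma_{ij}$ be the set of moves that assign $j$ to $i$. Consider the system
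$$z\ge0,\qquad \sum_{\mu\in\Gamma(s)}z_\mu=1,\qquad \sum_{\mu\in\Gamma(\nu)}z_\mu=\sum_{\mu\in\Gamma^-(\nu)}z_\mu\quad(\nu\ne s), \tag{5}$$
$$x_{ij}=\sum_{\mu\in\Gamma_{ij}}z_\mu,\qquad y_i\ge\sum_{\mu\in\Gamma_i}z_\mu,\qquad i\in I,\ j\in J. \tag{6}$$

**Theorem 2.** *For a cross-free profile, system (5), (6) is an exact formulation of size $O(m^3)$.*

**Proof.** Given a solution, apply Lemma 3 to the facilities that serve somebody. Let $z_\mu$ be the number of uses of $\mu$ in the resulting derivation. Then (5) holds, and (6) holds by Lemma 2. Hence, the projection contains $P^+$.

Conversely, let $(x,y,z)$ satisfy the system. Generate a random derivation from $s$ by choosing, at each node reached, a move with probability proportional to $z_\mu$. Induction in the acyclic order, using (5), shows that the expected number of uses of $\mu$ is $z_\mu$. In particular, a node at which all the variables vanish is never reached. By Lemma 2, every derivation defines a solution. The expectation of this solution is a point $(x,\bar y)\in P_c$ with $\bar y\le y$. Therefore, $(x,y)\in P^+$.

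There are $O(m^2)$ moves of types 1–4 and $O(m^3)$ moves of type 5. The theorem is proved.

All moves and their costs can be listed in $O(m^3n)$ operations, since only sets determined by triples of facilities have to be compared. A cheapest derivation is then found by processing children before parents. For the constraint $\sum_i y_i\le p$, store at each node the least cost for every number of openings up to $p$, and combine the children of a move one at a time. Together with Lemma 1, this proves part (A) of Theorem 1.

Move 5 requires a Condorcet cycle. Hence, for peak-pit profiles the formulation has size $O(m^2)$.

## 3. THE TWO HARD PATTERNS

From now on, $\mathcal A$ contains $\mathsf M$ or $\mathsf E$.

### 3.1. Admissible Rankings

Number the facilities from $1$ to $m$. We use three types of rankings.

- A *folded* ranking lists a set $S\subseteq I$ in increasing order and then its complement in decreasing order.
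- A *cyclic* ranking has the form $i,i+1,\dots,m,1,\dots,i-1$.
- For $v<u$, the *jump* ranking of the pair $(u,v)$ lists $u$, then $v$, and then the other facilities in increasing order.

**Lemma 4.** *If $\mathsf M\in\mathcal A$, then every profile of folded rankings belongs to $\mathcal K(\mathcal A)$. If $\mathsf E\in\mathcal A$, then so does every profile of cyclic and jump rankings in which the second member of each jump pair belongs to no other jump pair.*

**Proof.** Let $i<k<l$. In a folded ranking, $i$ is first in this triple if $i\in S$ and last otherwise. Hence, the pattern is contained in $\mathsf M$.

A cyclic ranking induces one of $ikl$, $kli$, $lik$. The order induced by the jump ranking of $(u,v)$ is determined by $\{u,v\}\cap\{i,k,l\}$:

| Intersection | Induced order |
|---|---|
| $\varnothing$ or $\{i\}$ | $ikl$ |
| $\{l\}$ or $\{i,l\}$ | $lik$ |
| $\{k\}$ or $\{i,k\}$ | $kil$ |
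| $\{k,l\}$ | $lki$ |

Only $kil$ and $lki$ are not cyclic shifts of $ikl$. If $lki$ occurs, then $(l,k)$ is a jump pair. In this case, $k$ belongs to no other jump pair, so $kil$ does not occur. Thus, at most one order outside the cycle occurs, and the pattern is contained in $\mathsf E$. The lemma is proved.

The jump pairs may cross one another arbitrarily, and a facility may be the first member of many pairs. This is what makes the second pattern hard.

### 3.2. Reduction from Monotone Circuits

A *monotone circuit* consists of inputs and at least one gate. Each gate is an AND or an OR with two arguments, and one gate is the output. The inputs have nonnegative weights. A set of inputs is *satisfying* if setting exactly these inputs to one makes the output equal to one.

Given a circuit with $k$ inputs and $q$ gates, we construct an instance with $m=k+4q+1$ facilities. Each input is a facility whose opening cost is its weight. Each gate $g$ gives four facilities $g',g'',g,o_g$. There is one more facility $o$. All facilities other than inputs have zero opening cost. We call $o$ and the $o_g$ *stoppers*.

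Let $B$ be one plus the total weight of the inputs. For each gate $g$ with arguments $a$ and $b$, create the clients in the following table, where $*$ denotes a stopper. The service costs not listed are zero.

| Gate | Beginning of the ranking | Facilities with service cost $B$ | Condition for avoiding this cost |
|---|---|---|---|
| any | $a,\ g',\ *$ | $g'$ | $y_{g'}\le y_a$ |
| any | $b,\ g'',\ *$ | $g''$ | $y_{g''}\le y_b$ |
| OR | $g',\ g'',\ g,\ *$ | $g$ | $y_g\le y_{g'}+y_{g''}$ |
| AND | $g'',\ g,\ *$ | $g$ | $y_g\le y_{g''}$ |
| AND | $g',\ g'',\ g,\ *$ | $g''$ | $y_{g''}\le y_{g'}$ |
| output | $g,\ *$ | all except $g$ | $y_g=1$ |

**Lemma 5.** *The rankings can be completed in polynomial time to a profile in $\mathcal K(\mathcal A)$. The sets of inputs opened by the solutions with zero service cost are exactly the satisfying sets. Consequently, Opt is the minimum weight of a satisfying set.*

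**Proof.** Give consecutive numbers to the members of each block $g',g'',g,o_g$, in this order.

If $\mathsf M\in\mathcal A$, put $o$ and the inputs first, and put each block after the blocks of its arguments. With $*=o_g$, every sequence in the table is increasing. Hence, it is the beginning of a folded ranking.

If $\mathsf E\in\mathcal A$, put $o$ first and the inputs last, and put each block before the blocks of its arguments. For the first two rows, use the jump rankings of $(a,g')$ and $(b,g'')$. Their third facility is $o$, and each of $g',g''$ belongs to only one jump pair. For the other rows, use cyclic rankings, with $*=o_g$. In both cases, Lemma 4 applies.

A solution has zero service cost exactly when it satisfies the last column of the table. By induction along the circuit, every open gate then evaluates to one on the open inputs. Since the output is open, these inputs form a satisfying set.

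Conversely, take a satisfying set. Open its inputs, all gates that evaluate to one, and all stoppers. For an AND gate $g$, open $g'$ and $g''$ if $g$ is open. For an OR gate, open $g'$ if $a$ is open and $g''$ if $b$ is open. All conditions in the table hold.

The set of all inputs is satisfying and has weight less than $B$. Hence, an optimal solution has zero service cost. The lemma is proved.

**Proof of assertion B1.** Take an arbitrary instance of the BLP. Introduce inputs $\alpha_i$ of weight $f_i$ and $\beta_{ij}$ of weight $c_{ij}$. Define
$$\eta_i^0=\alpha_i,\qquad \eta_i^{t+1}=\eta_i^t\wedge\bigwedge_{j\in J}\Big(\beta_{ij}\vee\bigvee_{k\in S_{ij}}\eta_k^t\Big),\qquad t=0,\dots,m-1, \tag{7}$$
and let the output be $\bigvee_i\eta_i^m$. This is a monotone circuit of polynomial size.

Given a solution $(x,y)$, set $\alpha=y$ and $\beta=x$. Then $\eta^t=y$ for all $t$. We obtain a satisfying set whose weight equals the cost of the solution.

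Conversely, take a satisfying set and put $Y^t=\{i\mid\eta_i^t=1\}$. These sets decrease and $Y^m$ is nonempty, so the sequence becomes stationary by step $m$. Every $i\in Y^m$ has $\alpha_i=1$. If $i$ is the favorite of $j$ in $Y^m$, then (7) gives $\beta_{ij}=1$. Thus, the cost of $Y^m$ is at most the weight of the satisfying set.

It remains to apply Lemma 5. A solution of the new instance with nonzero service cost costs at least $B$. It can be mapped to any solution of the original instance, since all of those cost less than $B$. The assertion is proved.

**Proof of assertion B2.** Dinur and Safra [20] proved that, for every $\varepsilon>0$, the minimum cardinality of a satisfying set of a monotone formula of size $L$ is NP-hard to approximate within $2^{(\log L)^{1-\varepsilon}}$. Lemma 5 transfers this result with $m=O(L)$. The constant factor is absorbed by adjusting $\varepsilon$.

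For the second part, take a graph and replace each edge $e=ab$ by a path $a,e',e'',b$. This increases the vertex cover number by the number of original edges. Let the vertices of the new graph be facilities with opening cost one. For each of its edges, create a client that ranks the two ends first. Its service cost is zero for these ends and $m+1$ for all other facilities. The costs are nondecreasing along the rankings, and Opt is the vertex cover number of the new graph.

If $\mathsf M\in\mathcal A$, use folded rankings. If $\mathsf E\in\mathcal A$, number each pair $e',e''$ consecutively and put the original vertices last. Use a cyclic ranking for the edge $e'e''$ and the jump rankings of $(a,e')$ and $(b,e'')$ for the other two edges. Lemma 4 applies in both cases. The assertion is proved.

## 4. LINEAR RELAXATIONS IN THE HARD CASE

The results of this section use no complexity assumption.

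### 4.1. The Size of Exact Formulations

Göös, Jain, and Watson [21] constructed an infinite family of bounded-degree graphs on $k$ vertices for which every extended formulation of the independent set polytope has $2^{\Omega(k/\log k)}$ inequalities. By complementing the variables, the same holds for the vertex cover polytope.

**Proof of assertion B3.** For such a graph, take the circuit $\bigwedge_{ab}(a\vee b)$, where $ab$ runs over the edges. It has $O(k)$ gates, so Lemma 5 gives a profile with $m=\Theta(k)$.

Consider the face of $P^+$ on which all variables $x_{ij}$ with cost $B$ vanish. By Lemma 5, its projection onto the opening variables of the inputs is the sum of the vertex cover polytope and the nonnegative orthant. Every superset of a vertex cover is a vertex cover. Hence, the $k$ inequalities $y_i\le1$ cut this projection down to the vertex cover polytope.

Thus, an exact formulation of size $\sigma$ yields an extended formulation of that polytope with at most $\sigma+k$ inequalities. The assertion is proved.

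### 4.2. Clique Inequalities

We construct a fractional point from locally consistent probability distributions. Values that grow exponentially along a chain of implications are a known source of gaps for Horn formulas (see [22]). Here we must also satisfy every clique inequality.

**Proof of assertion B4.** Let $h_1,h_2$ be inputs of weight one, and let
$$h_k=h_{k-1}\vee h_{k-2},\qquad k=3,\dots,K,$$
with output $h_K$. The instance of Lemma 5 has $m=4K-5$, $B=3$, and $\mathrm{Opt}=1$. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers, and put $\lambda_k=F_k/F_K$.

Call the following sets of facilities *gadgets*:
$$\{h_k',h_k'',h_k\},\qquad \{h_k',h_{k-1}\},\qquad \{h_k'',h_{k-2}\},\qquad k=3,\dots,K.$$
Define a distribution of open facilities on each gadget.

- In $\{h_k',h_k'',h_k\}$, open $\{h_k',h_k\}$ with probability $\lambda_{k-1}$ and $\{h_k'',h_k\}$ with probability $\lambda_{k-2}$. Otherwise, open nothing.
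- In a two-element gadget containing $h_l$, open both facilities with probability $\lambda_l$. Otherwise, open neither.

Since $\lambda_k=\lambda_{k-1}+\lambda_{k-2}$, each facility is open with the same probability in all gadgets containing it. Denote this probability by $y_i$. The stoppers are always open, and we set $y_i=1$ for them.

The facilities preceding the first stopper in the ranking of a client $j$ form a nonempty subset of one gadget. Let $x_{ij}$ be the probability that $j$ chooses $i$ under the distribution of that gadget. No service cost is incurred, so the objective value of $(x,y)$ is $2/F_K$. It remains to verify feasibility.

First, we claim that the distributions of any pairwise intersecting gadgets are marginals of one distribution on solutions. Two distinct gadgets share at most one facility. The three-element gadgets are mutually disjoint, and two-element gadgets can meet only in an unprimed facility. If a three-element gadget meets two of the two-element gadgets containing $h_l$, then it contains $h_l$, because its two primed facilities are paired with different unprimed ones. It follows that a pairwise intersecting family of at least two gadgets has a common facility and is otherwise disjoint. Sample the state of this facility, and then sample the gadgets independently conditional on it. Open all stoppers and close all remaining facilities. This proves the claim.

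Now take a clique inequality and discard its terms of value zero. Each remaining term is the probability of an event that does not require any stopper to be closed. If a term is $y_i$ for a stopper $i$, it is compatible with all such events and is therefore the only term. Otherwise, each event is determined by one gadget when the stoppers are open. Events in disjoint gadgets are compatible, so the gadgets involved intersect pairwise. By the claim, the terms are probabilities of mutually exclusive events under one distribution. Their sum is at most one.

The first two groups of constraints in (2) hold by construction. For the last group, let $S_{ik}\subseteq S_{ij}$ and $x_{ij}>0$. Then neither set contains a stopper. If $i$ is not a stopper, the gadgets of $j$ and $k$ both contain $i$. If $i$ is a stopper, they both contain the nonempty set $S_{ik}$. The claim gives a common distribution, under which the choice of $i$ by $j$ implies its choice by $k$. Hence, $x_{ij}\le x_{ik}$.

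Thus, $LB^*\le 2/F_K$. Since $K=(m+5)/4$ and $\big((1+\sqrt5)/2\big)^{1/4}>1.12$, the assertion follows. This completes the proof of Theorem 1.

## CONCLUSIONS

For strict preferences and nonnegative costs, every restriction on triples falls into one of two cases:

| | $\mathsf M$ and $\mathsf E$ both forbidden | $\mathsf M$ or $\mathsf E$ allowed |
|---|---|---|
| Optimization | $O(m^3n)$ operations | equivalent to the unrestricted problem |
| Worst-case size of an exact formulation | $O(m^3)$ | $2^{\Omega(m/\log m)}$ |
| Lower bounds | system (5), (6) has no gap | $LB_8$ can be $2^{-\Omega(m)}\cdot\mathrm{Opt}$ |

Two limitations should be noted. First, system (5), (6) describes $P^+$ rather than $P_c$. This suffices for the BLP and for an upper bound on the number of facilities. It does not cover negative opening costs or the requirement to open exactly $p$ facilities, where opening a facility that serves nobody can be useful.

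Second, the dichotomy concerns classes defined on triples. Tractable classes defined by global conditions, such as those in [11, 12], can contain both patterns. The classification of restrictions on four or more facilities remains open.

## REFERENCES

1. P. Hanjoul and D. Peeters, "A Facility Location Problem with Clients' Preference Orderings," Regional Sci. Urban Econom. **17**, 451–473 (1987).
2. L. E. Gorbachevskaya, V. T. Dement'ev, and Yu. V. Shamardin, "Bilevel Standardization Problem with the Uniqueness of the Optimal Consumer Choice," Diskretn. Anal. Issled. Oper., Ser. 2, **6** (2), 3–11 (1999).
3. P. Hansen, Y. Kochetov, and N. Mladenović, "Lower Bounds for the Uncapacitated Facility Location Problem with User Preferences," Les Cahiers du GERAD, G-2004-24 (2004).
4. L. Cánovas, S. García, M. Labbé, and A. Marín, "A Strengthened Formulation for the Simple Plant Location Problem with Order," Oper. Res. Lett. **35**, 141–150 (2007).
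5. I. L. Vasil'ev, K. B. Klimentova, and Yu. A. Kochetov, "New Lower Bounds for the Facility Location Problem with Clients' Preferences," Comput. Math. Math. Phys. **49**, 1010–1020 (2009).
6. A. Kolen, "Solving Covering Problems and the Uncapacitated Plant Location Problem on Trees," European J. Oper. Res. **12**, 266–278 (1983).
7. V. L. Beresnev, *Discrete Location Problems and Polynomials of Boolean Variables* (Inst. Mat. SO RAN, Novosibirsk, 2005) [in Russian].
8. N. Betzler, A. Slinko, and J. Uhlmann, "On the Computation of Fully Proportional Representation," J. Artif. Intell. Res. **47**, 475–519 (2013).
9. P. Skowron, L. Yu, P. Faliszewski, and E. Elkind, "The Complexity of Fully Proportional Representation for Single-Crossing Electorates," Theoret. Comput. Sci. **569**, 43–57 (2015).
10. A. Constantinescu and E. Elkind, "Proportional Representation under Single-Crossing Preferences Revisited," arXiv:2010.08637 (2020).
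11. D. Peters and M. Lackner, "Preferences Single-Peaked on a Circle," J. Artif. Intell. Res. **68**, 463–502 (2020).
12. A. Constantinescu and R. Wattenhofer, "Voting in Two-Crossing Elections," arXiv:2205.00474 (2022).
13. P. Faliszewski, A. Karpov, and S. Obraztsova, "The Complexity of Election Problems with Group-Separable Preferences," Auton. Agents Multi-Agent Syst. **36** (2022).
14. E. Elkind, M. Lackner, and D. Peters, "Preference Restrictions in Computational Social Choice: A Survey," arXiv:2205.09092 (2022).
15. A. K. Sen, "A Possibility Theorem on Majority Decisions," Econometrica **34**, 491–499 (1966).
16. V. I. Danilov, A. V. Karzanov, and G. A. Koshevoy, "Condorcet Domains of Tiling Type," Discrete Appl. Math. **160**, 933–940 (2012).
17. P. Faliszewski, J. Jabrocki, M. Słuszniak, K. Sornat, S. Szufa, and T. Wąs, "Outer Diversity of Condorcet Domains," arXiv:2610.00720 (2026).
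18. J. Edmonds and R. Giles, "A Min-Max Relation for Submodular Functions on Graphs," Ann. Discrete Math. **1**, 185–204 (1977).
19. R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral Characterization of Discrete Dynamic Programming," Oper. Res. **38**, 127–138 (1990).
20. I. Dinur and S. Safra, "On the Hardness of Approximating Label-Cover," Inform. Process. Lett. **89**, 247–254 (2004).
21. M. Göös, R. Jain, and T. Watson, "Extension Complexity of Independent Set Polytopes," SIAM J. Comput. **47**, 241–269 (2018).
22. V. Guruswami and Y. Zhou, "Tight Bounds on the Approximability of Almost-Satisfiable Horn SAT and Exact Hitting Set," Theory Comput. **8**, 239–267 (2012).
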